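\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diff}{\mathrm{d}}

\title{\bf Covariance Decay Determines the Cost of\\ Multivariate Normal Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Likelihoods for censored and binary spatial data are multivariate normal (MVN) probabilities of high dimension $n$. Vecchia approximations make the cost of one Monte Carlo sample linear in $n$, but they do not control the number of samples. We study the total cost of a guaranteed relative error $\eps$, for covariance matrices on $d$-dimensional sites whose eigenvalues are bounded below and whose entries decay with distance. If the decay is faster than every power, the probability of any hyperrectangle within polynomial distance of the mean can be computed deterministically in $n(n/\eps)^{o(1)}$ operations. For no slower class of decay can a deterministic algorithm do this. For decay $\exp(-\alpha r^\gamma)$, which covers Mat\'ern kernels at $\gamma=1$, the cost per site is $\exp\{O(k^{d/(d+\gamma)}\log k)\}$ with $k=\log(n/\eps)$, and the exponent $d/(d+\gamma)$ is optimal under the counting exponential-time hypothesis. Correlations need not be weak. The proofs rest on a screening effect for MVN distribution functions and on a zero-free property of truncated normal distributions. The same cost holds for the likelihood of a partially censored Gaussian process.
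\end{abstract}

\section{Introduction}

Inference for Gaussian processes (GPs) often requires a multivariate normal (MVN) probability whose dimension $n$ is the number of observations. This happens with censored measurements (De Oliveira, 2005), probit models (Durante, 2019), and excursion sets (Bolin and Lindgren, 2015). These probabilities are typically exponentially small in $n$. The useful guarantee is therefore a small relative error $\eps$, or equivalently a small absolute error in the logarithm.

The standard methods are importance samplers: separation of variables (SOV; Genz, 1992) and its refinement by minimax exponential tilting (MET; Botev, 2017). For spatial covariances, Cao et al.\ (2021) made each sample cheaper with low-rank matrices. Cao and Katzfuss (2023) brought the cost per sample down to $O(n)$ with the approximation of Vecchia (1988), in a method called VMET. None of this bounds the number of samples. Ridgway (2016) proved that the relative variance of SOV can grow exponentially in $n$ for an autoregressive covariance, and Cao and Katzfuss (2023, 2024) report prohibitively small acceptance rates near $n=1{,}000$. Nascimento and Shaby (2022) instead truncated the conditioning sets in a product of conditional probabilities. Cao and Katzfuss (2023) found this less accurate, and suggested that screening is weaker for cumulative distribution functions (CDFs) than for densities.

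Methods with error guarantees are far from linear. Gaussian cooling uses about $n^3$ membership queries for a well-placed convex set (Cousins and Vempala, 2018). The usual reduction to sampling costs about $n^2/\eps^2$ even with a linear-time sampler. For discrete spin systems this was recently lowered to $n^{2-\delta}$ (Anand et al., 2023; Chen et al., 2026). Deterministic methods based on correlation decay or interpolation take polynomial time for discrete systems (Barvinok, 2016; Patel and Regts, 2017). For continuous integrals, Gamarnik and Smedira (2024) and Barvinok (2026) obtain quasi-polynomial time when the interactions are weak.

We show that spatial MVN probabilities can be computed at almost-linear \emph{total} cost without Monte Carlo, and we identify when this is possible. Suppose that the sites have bounded density in $d$ dimensions and that the smallest eigenvalue of the covariance is bounded below. For hyperrectangles within polynomial distance of the mean, and with $k=\log(n/\eps)$, Theorems~\ref{thm:upper} and~\ref{thm:lower} give the following picture.

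\begin{center}
\begin{tabular}{l|l|l}
decay at distance $r$ & cost per site & lower bound\\ \hline
a high power of $1/r$ & $(n/\eps)^{O(1)}$ & $n^{c}$ per site\\
faster than every power & $(n/\eps)^{o(1)}$ & \\
$\exp(-\alpha r^\gamma)$, $0<\gamma\le1$ & $\exp\{O(k^{d/(d+\gamma)}\log k)\}$ & exponent optimal under \#ETH
\end{tabular}
\end{center}

\noindent
Here \#ETH is the counting exponential-time hypothesis. For a Mat\'ern kernel in the plane, relative error $n^{-100}$ costs $n\exp\{(\log n)^{2/3+o(1)}\}$ operations.

Several tools are borrowed. The weighted estimates follow Combes and Thomas (1973), Jaffard (1990), and Helffer and Sj\"ostrand (1994). Extrapolating the Taylor series of a zero-free function is the method of Barvinok (2016). The principle that spatial mixing yields analyticity is due to Dobrushin and Shlosman (1987). Shifted partitions come from Baker (1994), and were used for counting by Goldberg et al.\ (2015) and Nederlof (2020). Kuwahara et al.\ (2021) obtained a running time of similar form for quantum chains. Our contributions are the zero-free property for unbounded, hard-truncated variables with interactions of any strength and infinite range, a taper adapted to the decay of the covariance, and the lower bounds.

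Section~\ref{sec:setting} fixes the setting, and Section~\ref{sec:screen} proves screening for CDFs. Sections~\ref{sec:extrap} and~\ref{sec:coef} evaluate the resulting local probabilities and assemble the algorithm. Section~\ref{sec:lower} gives the lower bounds, Section~\ref{sec:cens} treats censored data, and Section~\ref{sec:concl} discusses limitations. Proofs are in the appendix.

\section{A Decay View of Spatial MVN Probabilities}\label{sec:setting}

Let $x\sim\mathcal N(0,\Sigma)$ be indexed by a set $V\subset\Z^d$ of $n$ sites, and let $|u-v|$ be the $\ell_1$ distance. A \emph{box} is a product $I=\prod_v I_v$ of closed intervals of positive, possibly infinite, length. For $S\subset V$, write
\[
P_S=\Pr(x_v\in I_v\text{ for all }v\in S),\qquad R=\max_{v}\operatorname{dist}(0,I_v).
\]
The goal is to compute $\log P_V$ to within $\eps\in(0,1)$.

A \emph{profile} is a continuous, concave, increasing, unbounded function $\rho$ on $[0,\infty)$ with $\rho(0)=0$. Then $\rho_{uv}=\rho(|u-v|)$ is a metric. The \emph{order} of the profile is
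\[
\ord(\rho)=\liminf_{r\to\infty}\rho(r)/\log r,
\]
and $\sum_{v\in\Z^d}e^{-\rho(|v|)}$ is finite when $\ord(\rho)>d$. For $\kappa\ge1$, let $\M(\rho,\kappa)$ be the class of real symmetric matrices $M$, indexed by finite subsets of $\Z^d$, that satisfy
\begin{equation}\label{eq:class}
M\succeq\kappa^{-1}\mathrm{Id},\qquad \max_u\sum_v|M_{uv}|\,e^{\rho_{uv}}\le\kappa .
\end{equation}
The class is closed under taking principal submatrices and convex combinations.

Irregular locations $s_i\in\R^d$ are covered if each unit cube contains a bounded number of them. Subdividing the cubes assigns them to distinct lattice points at distance $O(1+\|s_i-s_j\|)$. The second condition in \eqref{eq:class} then holds with $\rho(r)=\alpha r$ for Mat\'ern, squared-exponential, and compactly supported kernels. It holds with $\rho(r)=\alpha r^\gamma$ for powered-exponential kernels of exponent $\gamma<1$. The first condition holds if there is a nugget. It also holds without a nugget if the locations are uniformly separated and the spectral density is continuous and positive (Wendland, 2005, Ch.~12).

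Unless stated otherwise, $\Sigma\in\M(\rho,\kappa)$ and $\ord(\rho)>48d$; we have not tried to lower the factor $48$. Positive constants $C$ and $c$ depend only on $(d,\rho,\kappa)$ and may change between occurrences. Costs count arithmetic operations, comparisons, accesses to entries of $\Sigma$, and evaluations of $\rho$, elementary functions, and the univariate normal CDF $\Phi$. Appendix~\ref{app:upper} also treats bit operations.

\begin{proposition}\label{prp:inverse}
There are a constant $\kappa_1$ and a profile $\rho_1\ge c\rho$ with $\ord(\rho_1)=\ord(\rho)/4$ such that $(\Sigma_{SS})^{-1}\in\M(\rho_1,\kappa_1)$ for all $S\subset V$.
\end{proposition}

This is a version of a known fact (Jaffard, 1990). A short proof is included.

\section{Screening for MVN Distribution Functions}\label{sec:screen}

Order the sites arbitrarily. Then $P_V$ is the product over $u$ of $\Pr(x_u\in I_u\mid x_v\in I_v,\ v<u)$. The Vecchia CDF approximation of Nascimento and Shaby (2022) retains only nearby sites in each conditioning event. Its error can be bounded uniformly over boxes and orderings.

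\begin{proposition}\label{prp:screen}
Let $u\notin S$ and $r\ge1$, and let $S_r=\{v\in S:|v-u|\le r\}$. Then
\[
\left|\log\frac{P_{S\cup\{u\}}}{P_S}-\log\frac{P_{S_r\cup\{u\}}}{P_{S_r}}\right|\le C(1+R)^2e^{-c\rho(r)} .
\]
\end{proposition}

Under exponential decay, conditioning sets of size $O(\log^d\{n(1+R)/\eps\})$ therefore give total error $\eps$. The lower bound on the eigenvalues cannot be dropped, even for a Markov process, whose density is reproduced exactly with one neighbor.

\begin{proposition}\label{prp:fail}
Let $\Sigma_{ij}=e^{-|i-j|/n}$ and $I_i=(-\infty,0]$ for $1\le i,j\le n$. Let $\widehat P$ be the Vecchia CDF approximation that conditions on the $m\le n/2$ most recent predecessors. Then $\log P_V-\log\widehat P\ge c\sqrt{n/m}-C$, with absolute constants.
\end{proposition}

Thus the weakness of CDF screening noticed by Cao and Katzfuss (2023) is real under infill sampling, while Proposition~\ref{prp:screen} excludes it on expanding domains.

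Proposition~\ref{prp:screen} reduces our problem to $2n$ local probabilities, each required to accuracy about $\eps/n$. This alone is not enough. Monte Carlo averaging over the local problems still has quadratic total cost. Quadrature in $\log^d n$ dimensions costs at least $\exp(\log^d n)$.

\section{Extrapolating From Independence}\label{sec:extrap}

\subsection{A zero-free property}

Let $Q$ be a precision matrix on a set $W$ of $N$ sites, and let $h\in\R^W$. Define
\[
F(h)=\int_{I_W}\exp\big(-\tfrac12y^\top Qy+h^\top y\big)\,\diff y .
\]
For $Q=(\Sigma_{WW})^{-1}$, we have $P_W=(2\pi)^{-N/2}|Q|^{1/2}F(0)$. Let $\E_h$ denote expectation under the truncated normal density proportional to the integrand, and let $\hat y(h)$ be its mode. The next result is the main analytic step. Its constant $\delta$ is independent of the dimension and of the box.

\begin{proposition}\label{prp:zero}
For any profile with $\ord(\rho)>6d$ and any $\kappa$, there is $\delta>0$ with the following property. Let $Q\in\M(\rho,\kappa)$, and let $J$ be real and symmetric with $\max_u\sum_v|J_{uv}|\le\delta$. Then, for every box and every $h$,
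\[
\E_h\exp\big\{-\tfrac{\im}{2}(y-\hat y(h))^\top J(y-\hat y(h))\big\}\ne0 .
\]
\end{proposition}

\subsection{Tapering the precision matrix}

Now let $Q\in\M(\rho_1,\kappa_1)$. Choose positive integers $L$ and $g$ with $L\le\rho_1(Lg)$, and put $\ell=Lg$. For $j=1,\ldots,L$, let $\mathcal P_j$ be the partition of $\Z^d$ into the cubes
\[
jg\mathbf 1+\ell q+\{0,\ldots,\ell-1\}^d,\qquad q\in\Z^d .
\]
Let $m_j(u,v)=1$ if $\mathcal P_j$ separates $u$ from $v$, and $m_j(u,v)=0$ otherwise. Fix $r_0\ge1$ with $e^{\rho_1(r_0)}\ge4\kappa_1^2$, and set
\[
m_0(u,v)=\begin{cases}0,&u=v,\\ 1,&0<|u-v|\le r_0,\\ \lceil\rho_1(|u-v|)\rceil,&|u-v|>r_0,\end{cases}
\qquad m=m_0+m_1+\cdots+m_L .
\]
With $p=h-Q\hat y$ and $\hat y=\hat y(h)$, define
\begin{equation}\label{eq:Z}
Q(t)_{uv}=t^{m(u,v)}Q_{uv},\qquad Z(t)=\int_{I_W-\hat y}\exp\big(-\tfrac12z^\top Q(t)z+p^\top z\big)\,\diff z .
\end{equation}
At $t=0$, this is a product of univariate integrals. At $t=1$, it gives the target, because $F(h)=\exp(-\frac12\hat y^\top Q\hat y+h^\top\hat y)\,Z(1)$. Centering at the mode makes the next bound uniform over boxes far in the tail.

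\begin{proposition}\label{prp:extrap}
There is a rational $\sigma\in(0,1)$, depending only on $(d,\rho_1,\kappa_1)$, with the following property. Let $\varphi(s)=\log(1-\sigma s)/\log(1-\sigma)$, and let $G_j$ be the Taylor coefficients at zero of $G(s)=\log\{Z(\varphi(s))/Z(0)\}$. Then, for all $D\ge1$,
\[
\Big|\log Z(1)-\log Z(0)-\sum_{j=1}^DG_j\Big|\le CNe^{-cD}.
\]
The constants do not depend on $L$, $g$, $h$, or the box.
\end{proposition}

\section{Solving For the Taylor Coefficients}\label{sec:coef}

We need about $D=\log(n/\eps)$ coefficients. Enumerating all their terms would take time at least exponential in $D$. The partitions avoid this. A term of degree at most $D$ crosses one of the $L$ partitions at most $D/L$ times. Only those few crossings need to be enumerated, and the remaining sums factorize over cubes.

\begin{proposition}\label{prp:coef}
Let $W$ have diameter at most $2r$, and let $D\ge2$. Let $B$ be the number of sequences $(\Delta_i)$ of at most $D/L$ vectors in $\Z^d$ with $|\Delta_i|\le2r$ and $\sum_i\rho_1(|\Delta_i|)\le\{1+\rho_1(r_0)\}D$. Then $G_1,\ldots,G_D$ can be computed exactly in
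\[
N^{O(1)}\,B\,(D\ell)^{O(\ell^d+D/L)}
\]
operations.
\end{proposition}

The cube side $\ell$ is the tuning parameter. Larger cubes are more expensive to sum over, but they allow more partitions, up to $L\approx\rho_1(\ell)$. For $\rho(r)=\alpha r^\gamma$, balancing $\ell^d$ against $D/\ell^\gamma$ produces the exponent $d/(d+\gamma)$. Set
\[
k=2+\log\{n(1+R)/\eps\}.
\]

\medskip
\noindent\fbox{\parbox{0.96\textwidth}{
\textbf{Algorithm 1: Deterministic evaluation of $\log P_V$}\\
Input: $V,\Sigma,I,\eps$.
\begin{enumerate}\itemsep0pt
\item Take the least integer $r$ with $\rho(r)\ge Ck$. Choose $D=O(k)$, $L$, and $g$ as in Appendix~\ref{app:upper}.
\item For each $u\in V$, let $W_u=\{v\le u:|v-u|\le r\}$. For $W=W_u$ and $W=W_u\setminus\{u\}$:
\begin{enumerate}\itemsep0pt
\item compute $Q=(\Sigma_{WW})^{-1}$, and approximate the mode by projected gradient steps;
\item compute $G_1,\ldots,G_D$ by Proposition~\ref{prp:coef};
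\item approximate $\log P_W$, using $\log Z(0)+\sum_{j\le D}G_j$ for $\log Z(1)$.
\end{enumerate}
\item Return the sum over $u$ of the approximations to $\log P_{W_u}-\log P_{W_u\setminus\{u\}}$.
\end{enumerate}}}
\medskip

\begin{theorem}\label{thm:upper}
Fix $d$, $\kappa$, and a profile with $\ord(\rho)>48d$. For every $\Sigma\in\M(\rho,\kappa)$, every box, and every $\eps\in(0,1)$, Algorithm~1 returns $\log P_V$ to within $\eps$. It uses at most $nT(k)$ operations, where
\begin{enumerate}\itemsep0pt
\item[(i)] $T(k)=e^{O(k)}$ in all cases;
\item[(ii)] $T(k)=e^{o(k)}$ if $\ord(\rho)=\infty$;
\item[(iii)] $T(k)=\exp\{O(k^{d/(d+\gamma)}\log k)\}$ if $\rho(r)=\alpha r^\gamma$ with $\alpha>0$ and $0<\gamma\le1$.
\end{enumerate}
\end{theorem}

The sites can be processed in parallel. Suppose in addition that $V$ is a rectangular grid, the kernel is stationary, and all intervals are equal. In lexicographic order, the sets $W_u$ then have at most $(2r+1)^d$ shapes up to translation, and each shape is evaluated once. The factor $n$ disappears, so that in cases (ii) and (iii) the entire computation costs $e^{o(k)}$.

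\section{Comparison With Lower Bounds}\label{sec:lower}

The hypothesis \#ETH (Dell et al., 2014) asserts that, for some $c>0$, no deterministic algorithm counts the satisfying assignments of $N$-variable 3-CNF formulas in time $O(2^{cN})$. It implies that perfect matchings of $N$-vertex graphs cannot be counted in time $2^{o(N)}$ (Curticapean, 2018, Thm.~1.1).

\begin{theorem}\label{thm:lower}
Fix $d\ge1$ and $\kappa>1$.
\begin{enumerate}\itemsep0pt
\item[(i)] Let $\rho$ be any profile of finite order. There is $c>0$ such that, for infinitely many $n$, every deterministic algorithm that computes the log-probability of $(-\infty,0]^n$ to within $1/2$ on $\M(\rho,\kappa)$ reads at least $n^{1+c}$ entries of some input matrix.
\item[(ii)] Let $\rho(r)=\alpha r^\gamma$ with $\alpha>0$ and $0<\gamma\le1$. Under \#ETH, no deterministic algorithm computes $\log P_V$ to within $\eps$ for all rational inputs with $\Sigma\in\M(\rho,\kappa)$ in
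\[
(\text{input length})^{O(1)}\exp\{o(k^{d/(d+\gamma)})\}
\]
bit operations. This holds even for the boxes $(-\infty,b]^n$ with $0\le b\le1$.
\end{enumerate}
\end{theorem}

Suppose that $R$ and $1/\eps$ are polynomially bounded. By Theorems~\ref{thm:upper}(ii) and~\ref{thm:lower}(i), deterministic cost $n^{1+o(1)}$ is attainable on $\M(\rho,\kappa)$ \emph{if and only if} $\ord(\rho)=\infty$. By Theorems~\ref{thm:upper}(iii) and~\ref{thm:lower}(ii), the best possible $\log T(k)$ for decay $\exp(-\alpha r^\gamma)$ is $k^{d/(d+\gamma)+o(1)}$ under \#ETH.

The second lower bound has a simple geometric reason. A cube of $N$ sites can carry an arbitrary graph of correlations of size $\exp(-CN^{\gamma/d})$. The perfect matchings of this graph become visible in the probability at about $N^{1+\gamma/d}$ digits.

\section{Analysis of Partially Censored Data}\label{sec:cens}

Suppose that $x_v=z_v$ is observed for $v\in O$, and that only $x_v\in I_v$ is known for $v\in U=V\setminus O$. The likelihood, which Cao and Katzfuss (2023) maximize using Monte Carlo, is
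\[
f(z)=f_O(z_O)\Pr(x_U\in I_U\mid x_O=z_O),
\]
where $f_O$ is the MVN density of $x_O$. Enlarge $R$ so that it also bounds each $|z_v|$.

\begin{corollary}\label{cor:cens}
In the setting of Theorem~\ref{thm:upper}, $\log f(z)$ can be computed deterministically to within $\eps$ in $nT(k)$ operations. For $u\in U$ and $s$ in the interior of $I_u$, the logarithm of the posterior probability of $\{x_u\le s\}$ can be computed to within $\eps$ in $T(k')$ operations, where $k'=2+\log\{(1+R+|s|)/\eps\}$. This uses only the data within distance $r$ of $u$, with $\rho(r)=O(k')$, and assumes that these data can be looked up at unit cost.
\end{corollary}

If \eqref{eq:class} holds uniformly over a set of kernel parameters, the log-likelihood is thus approximated uniformly over that set, without simulation noise. Maximizing the approximation loses at most $2\eps$ in exact log-likelihood. The second statement also justifies, for marginal posteriors, the use of a buffer around a region of interest, which Cao and Katzfuss (2023) introduced as a heuristic.

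\section{Conclusions}\label{sec:concl}

For covariance classes with eigenvalues bounded below, the rate of decay decides whether MVN probabilities can be computed deterministically at almost-linear cost. For exponential and stretched-exponential decay, it also fixes the exponent that governs the cost of precision.

These are results about complexity, and we report no numerical comparison. The constants produced by the proofs are large and grow quickly with $\kappa$, so Algorithm~1 as written is not a practical replacement for VMET. Infill sampling, where $\kappa$ grows with $n$, is not covered; Proposition~\ref{prp:fail} shows that the first step of the algorithm fails there. The lower bounds concern classes of matrices, and a particular kernel may be easier. Theorem~\ref{thm:lower}(ii) concerns high precision and does not exclude cost $n\log^{O(1)}n$ at fixed $\eps$. Rank-deficient constraints $Gx\in I$ also remain open, because our estimates use the product form of the box.

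\appendix

\section{Estimates for truncated normal distributions}

In this appendix, $(\rho,\kappa)$ is an arbitrary class.

\begin{lemma}\label{lem:weight}
There is $\beta\in(0,1]$ such that $\tilde\rho(r)=\rho(\beta r)/2$ has the following property. For $M\in\M(\rho,\kappa)$, any site $u$, and either of the weights $w_v=e^{\pm\tilde\rho_{uv}}$,
\[
\sum_vw_v^2\,z_v(Mz)_v\ge\frac1{2\kappa}\sum_vw_v^2z_v^2\qquad\text{for all real }z.
\]
Moreover, $\beta\rho/2\le\tilde\rho\le\rho/2$ and $\ord(\tilde\rho)=\ord(\rho)/2$.
\end{lemma}

\begin{proof}
The quantity $(e^{\tilde\rho(r)}-1)e^{-\rho(r)}$ is at most $e^{-\rho(r)/2}$, and it tends to zero uniformly on bounded intervals as $\beta\to0$. Choose $\beta$ so that it never exceeds $1/(2\kappa^2)$. With $\zeta_v=w_vz_v$, the left side of the claim is
\[
\zeta^\top M\zeta+\sum_{v,v'}\zeta_vM_{vv'}(w_v/w_{v'}-1)\zeta_{v'} .
\]
Since $|w_v/w_{v'}-1|\le e^{\tilde\rho_{vv'}}-1$, the matrix in the second term has absolute row and column sums at most $1/(2\kappa)$. This proves the inequality. The remaining claims follow from concavity and the definition of the order.
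\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp:inverse}]
Let $M=\Sigma_{SS}$, and apply Lemma~\ref{lem:weight} to $z=M^{-1}e_u$ with the plus sign. The left side equals $z_u\le\|wz\|_2$, where $wz$ is the entrywise product. Hence $\|wz\|_2\le2\kappa$, and $|(M^{-1})_{uv}|\le2\kappa e^{-\tilde\rho_{uv}}$. Also $M^{-1}\succeq\kappa^{-1}\mathrm{Id}$. Take $\rho_1=\tilde\rho/2$, whose order exceeds $d$.
\end{proof}

\begin{lemma}\label{lem:real}
Let $Q\in\M(\rho,\kappa)$ with $\ord(\rho)>2d$. For every box and all $h,h'$, the following hold.
\begin{enumerate}\itemsep0pt
\item[(a)] $|\hat y_v(h)-\hat y_v(h')|\le2\kappa\sum_ue^{-\tilde\rho_{uv}}|h_u-h'_u|$. Hence $\hat y$ is $C$-Lipschitz in $\ell_1$ and in $\ell_\infty$, and $\|\hat y(h)\|_\infty\le C(R+\|h\|_\infty)$.
\item[(b)] With $z=y-\hat y(h)$, we have $\E_hz_v^2\le C$. For all $\lambda_v\ge0$,
\[
\E_h\exp\Big(\sum_v\lambda_v|z_v|\Big)\le\exp\Big\{C\sum_v(\lambda_v+\lambda_v^2)\Big\}.
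\]
\item[(c)] For every complex $C^1$ function $f$ on the box whose gradient grows at most exponentially,
\[
|\Cov_h(y_u,f)|\le2\kappa\sum_ve^{-\tilde\rho_{uv}}\,\E_h|\partial_vf| .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The mode is characterized coordinate by coordinate:
\begin{equation}\label{eq:kkt}
(h-Q\hat y)_v\,(y_v-\hat y_v)\le0\qquad\text{for all }v\text{ and all }y_v\in I_v .
\end{equation}

(a) It suffices to take $h'=h+se_u$. Let $\Delta=\hat y(h')-\hat y(h)$. Adding the two versions of \eqref{eq:kkt} gives $\Delta_v(Q\Delta)_v\le s\Delta_v1_{v=u}$. Multiply by $w_v^2=e^{2\tilde\rho_{uv}}$ and sum. Lemma~\ref{lem:weight} gives $\|w\Delta\|_2\le2\kappa|s|$. For the last claim, note that the point $y^0$ of the box nearest to the origin equals $\hat y(Qy^0)$.

(b) The density $\pi$ of $z$ is proportional to $\exp(-\frac12z^\top Qz+p^\top z)$, and $p_vz_v\le0$ by \eqref{eq:kkt}. The range of $z_v$ contains zero, so $\int\partial_v(z_v\pi)\,\diff z\ge0$. Therefore $\E_h[z_v(Qz)_v]\le1$. Multiply by $e^{-2\tilde\rho_{uv}}$, sum over $v$, and use Lemma~\ref{lem:weight} to obtain $\E_hz_u^2\le C$. The law is $\kappa^{-1}$-strongly log-concave. Every $\Lambda$-Lipschitz function $f$ thus satisfies $\E_he^{f-\E_hf}\le e^{\kappa\Lambda^2/2}$ (Bakry et al., 2014, Ch.~5). Apply this to $f=\sum_v\lambda_v|z_v|$.

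(c) Replace the box by the convex penalty $A\sum_v\operatorname{dist}(y_v,I_v)^2$. Run the Langevin diffusions for $h$ and $h+se_u$ from the same point with the same Brownian motion, and let $\Delta$ be their difference. The derivative of each penalty term is monotone. With $w_v=e^{\tilde\rho_{uv}}$, Lemma~\ref{lem:weight} therefore gives
\[
\frac12\frac{\diff}{\diff t}\|w\Delta\|_2^2\le|s|\,\|w\Delta\|_2-\frac1{2\kappa}\|w\Delta\|_2^2 .
\]
So $\|w\Delta\|_2\le2\kappa|s|$ at all times. Let $t\to\infty$ and then $A\to\infty$ along subsequences. This yields a coupling of the two truncated laws in which $|y'_v-y_v|\le2\kappa|s|e^{-\tilde\rho_{uv}}$ almost surely. Apply the mean value inequality to $\E_{h+se_u}f-\E_hf$, divide by $s$, and let $s\to0$.
\end{proof}

\section{Proofs for Section~\ref{sec:screen}}

\begin{proof}[Proof of Proposition~\ref{prp:screen}]
Let $Q$ be the precision matrix of $x_{S\cup\{u\}}$, and let $W=S_r\cup\{u\}$. For $0\le t\le1$, obtain $Q_t$ by multiplying the entries between $W$ and its complement by $t$. Then $Q_t\in\M(\rho_1,\kappa_1)$. Let $\pi_t$ be the probability of $\{y_u\in I_u\}$ under $\mathcal N(0,Q_t^{-1})$ conditioned on $y_S\in I_S$.

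We have $\pi_1=P_{S\cup\{u\}}/P_S$. If the intervals outside $W$ are replaced by $\R$, then $\pi_1$ becomes $P_{S_r\cup\{u\}}/P_{S_r}$, while $\pi_0$ is unchanged. It therefore suffices to bound the derivative of $\log\pi_t$ for an arbitrary box.

Put $H=\sum_{v\in W,\,w\notin W}Q_{vw}y_vy_w$ and $\psi(s)=\E[H\mid y_u=s]$. Then
\[
\frac{\diff}{\diff t}\log\pi_t=\E\,\psi(y_u)-\E[\psi(y_u)\mid y_u\in I_u].
\]
Given $y_u=s$, the vector $y_S$ is truncated normal with field $h=-s(Q_t)_{Su}$. Hence
\[
\psi'(s)=\E[\partial_uH\mid s]-\sum_{j\in S}(Q_t)_{uj}\Cov(y_j,H\mid s).
\]
By Lemma~\ref{lem:real}(a,b), $\E[|y_v|\mid s]\le C(1+R+|s|)$ for all $v$. Lemma~\ref{lem:real}(c) now gives
\[
|\psi'(s)|\le C(1+R+|s|)\Big\{\sum_{w\notin W}|Q_{uw}|+\sum_{j,v,w}|Q_{uj}|\,e^{-\tilde\rho_1(|j-v|)}|Q_{vw}|\Big\},
\]
where the last sum is over triples with exactly one of $v,w$ in $W$. Each path $u,j,v,w$ in this sum visits a site at distance more than $r$ from $u$, so its $\tilde\rho_1$-length is at least $\tilde\rho_1(r)$. Extract the factor $e^{-\tilde\rho_1(r)/2}$. What remains is bounded, by \eqref{eq:class} and because $\ord(\tilde\rho_1/2)>d$. Thus
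\[
|\psi(s)-\psi(0)|\le C(1+R+|s|)^2e^{-c\rho(r)} .
\]
Finally, $\E y_u^2\le C(1+R)^2$ with or without the constraint on $y_u$, by Lemma~\ref{lem:real}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp:fail}]
Let $p_m=\Pr(x_1\le0,\ldots,x_m\le0)$. By stationarity, $\widehat P=p_m(p_{m+1}/p_m)^{n-m}$ and
\[
p_m-p_{m+1}=\Pr(x_1>0,\ x_2\le0,\ldots,x_{m+1}\le0).
\]
Write $x_{i+1}=e^{-i/n}b(e^{2i/n})$ for a standard Brownian motion $b$. With probability at least $cn^{-1/2}$, we have $0<b(1)<n^{-1/2}$ and $b(e^{2/n})\le-n^{-1/2}$. By the reflection principle, $b$ then stays negative for a further time $7m/n\ge e^{2m/n}-1$ with probability at least $cm^{-1/2}$. Hence $p_{m+1}/p_m\le1-c(nm)^{-1/2}$, which gives $\log\widehat P\le-c\sqrt{n/m}$. On the other hand, $P_V\ge\Pr(b<0\text{ on }[1,e^2])>0$.
\end{proof}

\section{Proof of Proposition~\ref{prp:zero}}

For a subset $\Lambda$ of the sites, consider the truncated normal law with precision $Q_{\Lambda\Lambda}$, box $I_\Lambda$, and field $h\in\R^\Lambda$. Let $z$ be $y$ minus its mode, and put
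\[
\omega=\exp\big(-\tfrac\im2z^\top J_{\Lambda\Lambda}z\big),\qquad\chi_\Lambda(h)=\E\,\omega,\qquad\chi_\emptyset=1 .
\]
Call the pair $(I,h)$ \emph{centered} if the mode is zero. Translating the box by $-\hat y$ and replacing $h$ by $h-Q_{\Lambda\Lambda}\hat y$ centers the pair without changing the law of $z$. By \eqref{eq:kkt}, a centered pair remains centered when it is restricted to a subset of $\Lambda$.

We will choose constants $C_1,K\ge1$ and $\eta,\delta>0$ with
\begin{equation}\label{eq:consts}
K\delta\le\eta\le1/(2C_1),
\end{equation}
and prove the following by induction on $|\Lambda|$, for all boxes, all fields, all $u\in\Lambda$, and all $\xi\in\R^\Lambda$.
\begin{enumerate}\itemsep0pt
\item[(A)] $\chi_\Lambda\ne0$. For a centered pair, $|\chi_\Lambda/\chi_{\Lambda\setminus\{u\}}-1|\le C_1\eta$.
\item[(B)] $|\E[z_ue^{\im\xi^\top z}\omega]|\le Ke^{K\|\xi\|_1}|\chi_\Lambda|$.
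\item[(C)] $|\Cov(y_u,\omega)|\le\eta|\chi_\Lambda|$.
\end{enumerate}
The generic constants $C$ below do not depend on $C_1$, $K$, $\eta$, or $\delta$. Assume (A)--(C) for all proper subsets of $\Lambda$, and assume without loss of generality that the pair on $\Lambda$ is centered.

\paragraph{Step 1: conditioning on a set of sites.}
Let $\emptyset\ne A\subset\Lambda$ and $\Gamma=\Lambda\setminus A$. For $x\in I_A$, put $s=\|x\|_1$ and $X(x)=\E[\omega\mid y_A=x]/\chi_\Gamma(h_\Gamma)$. We claim that
\begin{align}
|X|&\le e^{C\eta s},\qquad|X-1|\le C\eta(s+s^2)e^{C\eta s},\label{eq:X}\\
|\partial_vX|&\le C(K+s)e^{C\eta s}\Big(\delta+\sum_{w\in\Gamma}|Q_{vw}|\Big),\qquad v\in A.\label{eq:dX}
\end{align}
In the rest of this step, laws and modes refer to $\Gamma$, and $J$ without subscripts means $J_{\Gamma\Gamma}$. Define
\[
Y(p,\xi)=\E_{h_\Gamma+p}\exp\big(\im\xi^\top y-\tfrac\im2y^\top Jy\big).
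\]
Then
\[
X(x)=e^{-\frac\im2x^\top J_{AA}x}\,Y(p,\xi)/Y(0,0),\qquad p=-Q_{\Gamma A}x,\quad\xi=-J_{\Gamma A}x,
\]
where $\|p\|_1\le\kappa s$ and $\|\xi\|_1\le\delta s$.

Let $\hat y_\tau$ be the mode for the field $h_\Gamma+\tau p$. By Lemma~\ref{lem:real}(a), it is Lipschitz in $\tau$, with $\hat y_0=0$ and $\|\hat y_\tau'\|_1\le Cs$. Completing the square gives
\[
\Psi(\tau):=Y(\tau p,J\hat y_\tau)=e^{\frac\im2\hat y_\tau^\top J\hat y_\tau}\,\chi_\Gamma(h_\Gamma+\tau p)\ne0 .
\]
For almost every $\tau\in[0,1]$,
\[
\frac{\Psi'(\tau)}{\Psi(\tau)}=\sum_{w\in\Gamma}\big\{p_w+\im(J\hat y'_\tau)_w\big\}\frac{\Cov(y_w,\omega)}{\chi_\Gamma}+\im(J\hat y_\tau')^\top\E y .
\]
By (C), the sum has modulus at most $C\eta s$. The last term is purely imaginary, and its modulus is at most $C\delta s(1+s)$ by Lemma~\ref{lem:real}. Hence $\Psi(1)/\Psi(0)$ satisfies both bounds in \eqref{eq:X}.

Next put $\tilde\xi=\xi-J\hat y_1$, so that $\|\tilde\xi\|_1\le C\delta s$. Under the field $h_\Gamma+p$,
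\begin{equation}\label{eq:Y}
Y(p,\xi)=\Psi(1)\,e^{\im\tilde\xi^\top\hat y_1}\,\frac{\E[e^{\im\tilde\xi^\top z}\omega]}{\chi_\Gamma}.
\end{equation}
Integrating (B) along the segment from $0$ to $\tilde\xi$ shows that the fraction differs from one by at most $e^{K\|\tilde\xi\|_1}-1\le e^{C\eta s}-1$. The phases $\tilde\xi^\top\hat y_1$ and $x^\top J_{AA}x$ are at most $C\delta s^2$ in absolute value. This proves \eqref{eq:X}.

The derivatives of $Y$ in $p_w$ and $\xi_w$ are given by \eqref{eq:Y} with an extra factor $z_w-\E z_w$ or $\im\{z_w+(\hat y_1)_w\}$ inside the expectation. By (B), both are at most $C(K+s)e^{C\eta s}|Y(0,0)|$ in modulus. The chain rule gives \eqref{eq:dX}.

\paragraph{Step 2: proof of (A).}
Take $A=\{u\}$. Then $\chi_\Lambda/\chi_\Gamma=\E X(y_u)$. By \eqref{eq:X}, Lemma~\ref{lem:real}(b), and $\eta\le1$, this is within $C\eta$ of one. Let $C_1\ge1$ be this constant. By \eqref{eq:consts}, $\chi_\Lambda\neq0$. Removing sites one at a time now gives, for every $A\subset\Lambda$,
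\begin{equation}\label{eq:ratio}
|\chi_{\Lambda\setminus A}|\le e^{2C_1\eta|A|}|\chi_\Lambda|\le e^{|A|}|\chi_\Lambda| .
\end{equation}

\paragraph{Step 3: proof of (B).}
Since $z=y$, we can expand
\[
z_ue^{\im\xi^\top z}=\sum_{A\ni u}y_ue^{\im\xi_uy_u}\prod_{v\in A\setminus\{u\}}(e^{\im\xi_vy_v}-1).
\]
The term indexed by $A$ depends only on $y_A$, and its modulus is at most $e^{\|y_A\|_1}\prod_{v\in A\setminus\{u\}}|\xi_v|$. Multiply it by $\omega$ and condition on $y_A$. By \eqref{eq:X}, \eqref{eq:ratio}, and Lemma~\ref{lem:real}(b), its expectation has modulus at most $C^{|A|}|\chi_\Lambda|\prod_{v\in A\setminus\{u\}}|\xi_v|$. Summing over $A$ gives $C|\chi_\Lambda|\prod_{v\ne u}(1+C|\xi_v|)$. This proves (B), with $K\ge1$ equal to this constant $C$.

\paragraph{Step 4: proof of (C).}
For an integer $r$ to be chosen, put
\[
n_r=(2r+1)^d,\qquad\eta=\frac1{2C_1n_r},\qquad\delta=e^{-\tilde\rho(r)} .
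\]
Take $A=\{v\in\Lambda:|v-u|\le r\}$, so that $|A|\le n_r$. Then $\Cov(y_u,\omega)=\chi_\Gamma\Cov(y_u,X(y_A))$, and $|\chi_\Gamma|\le e|\chi_\Lambda|$ by the first inequality in \eqref{eq:ratio}.

With $s=\|y_A\|_1$, we have $s\le n_re^{s/n_r}$, so Lemma~\ref{lem:real}(b) gives $\E[(K+s)e^{C\eta s}]\le CKn_r$. For $w\in\Gamma$, the triangle inequality gives $\tilde\rho_{uv}\ge\tilde\rho(r)-\tilde\rho_{vw}$. Lemma~\ref{lem:real}(c) and \eqref{eq:dX} therefore yield
\[
\frac{|\Cov(y_u,\omega)|}{|\chi_\Lambda|}\le CKn_r\sum_{v\in A}e^{-\tilde\rho_{uv}}\Big(\delta+\sum_{w\in\Gamma}|Q_{vw}|\Big)\le CKn_r^2e^{-\tilde\rho(r)} .
\]
Because $\ord(\tilde\rho)>3d$, we have $n_r^3e^{-\tilde\rho(r)}\to0$. For a large enough $r$, depending only on $(d,\rho,\kappa)$, the right side is at most $\eta$ and \eqref{eq:consts} holds. The constants have been fixed in the order $C_1$, $K$, $r$, independently of $\Lambda$. This completes the induction. \qed

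\section{Proofs of Propositions~\ref{prp:extrap} and~\ref{prp:coef}}

\begin{proof}[Proof of Proposition~\ref{prp:extrap}]
Let $u\neq v$ and $r=|u-v|$. In each coordinate, the cuts of the $L$ partitions lie at the multiples of $g$, and each multiple belongs to one partition. Hence $\sum_{j\ge1}m_j(u,v)\le\min\{L,\ d+r/g\}$. If $r\le\ell$, concavity gives $r/g\le r\rho_1(\ell)/\ell\le\rho_1(r)$. If $r>\ell$, then $L\le\rho_1(r)$. In both cases,
\begin{equation}\label{eq:m}
1\le m(u,v)\le C\rho_1(|u-v|).
\end{equation}

Let $t_0\in[0,1]$. For any partition, the matrix with entries $1$ within blocks and $t_0$ between blocks is a correlation matrix. Suppose for the moment that $m_0=1$ for all distinct pairs, which corresponds to the partition into singletons. Then $Q(t_0)$ would be the entrywise product of $Q$ with $L+1$ correlation matrices, and hence at least $\kappa_1^{-1}\mathrm{Id}$ by the Schur product theorem. The actual $Q(t_0)$ differs from this only at distances above $r_0$, by a matrix with absolute row sums at most $\kappa_1e^{-\rho_1(r_0)}\le1/(4\kappa_1)$. So $Q(t_0)\succeq3/(4\kappa_1)\,\mathrm{Id}$.

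Let $t$ be complex with $|t-t_0|\le\tau$. For small $\tau$, \eqref{eq:m} and convexity of the exponential give
\[
|t^{m}-t_0^{m}|\le e^{\tau m}-1\le C\tau e^{\rho_1(|u-v|)/2},\qquad m=m(u,v).
\]
It follows that
\[
\max_u\sum_v|Q(t)_{uv}-Q(t_0)_{uv}|\,e^{\rho_1(|u-v|)/2}\le C\tau .
\]
Fix $\tau$ so small that $\operatorname{Re}Q(t)\in\M(\rho_1/2,2\kappa_1)$, and that $\operatorname{Im}Q(t)$ has absolute row sums at most the $\delta$ of Proposition~\ref{prp:zero} for this class. That proposition applies because $\ord(\rho_1/2)>6d$.

On the box $I_W-\hat y$ we have $p_vz_v\le0$. By \eqref{eq:kkt}, the truncated normal law with precision $\operatorname{Re}Q(t)$ and field $p$ therefore has mode zero, whatever the value of $t$. So $Z(t)\ne0$ within distance $\tau$ of $[0,1]$, and $Z$ is holomorphic there. The box contains zero, and substituting $z=\sqrt2\kappa_1z'$ gives
\[
|Z(t)|\le\int e^{-\|z\|_2^2/(4\kappa_1)+p^\top z}\diff z\le(\sqrt2\kappa_1)^N\int e^{-\kappa_1\|z'\|_2^2/2+p^\top z'}\diff z'\le(\sqrt2\kappa_1)^NZ(0),
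\]
where all integrals are over $I_W-\hat y$.

Choose a rational $\sigma$ with $-\log(1-\sigma)\ge2/\tau$, and let $s_0=(1+\sigma)/(2\sigma)>1$. For $|s|\le s_0$, we have $(1-\sigma)/2\le|1-\sigma s|\le2$ and $|\arg(1-\sigma s)|<\pi/2$. Thus $\varphi(s)$ is within $\tau$ of $[0,1]$. Hence $G$ is holomorphic on $|s|<s_0$, with $G(0)=0$ and $\operatorname{Re}G\le CN$. Carath\'eodory's inequality gives $|G_j|\le2CNs_0^{-j}$. Since $\varphi$ maps $[0,1]$ onto $[0,1]$ and $\varphi(1)=1$, the value $G(1)$ is the real logarithm of $Z(1)/Z(0)$. Summing the tail of the series finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp:coef}]
Because $\varphi(0)=0$, it suffices to compute $\log\{Z(t)/Z(0)\}$ up to degree $D$. Let the $z_v$ be independent, with the univariate truncated normal laws that appear in $Z(0)$. For a pair $e=\{u,v\}$ of distinct sites, write $z_e=z_uz_v$. Introduce one variable for each of $m_0,\ldots,m_L$, and put
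\[
H=\sum_eH_ez_e,\qquad H_e=Q_{uv}\prod_{j=0}^Lt_j^{m_j(u,v)},\qquad\mathcal Z=\E\,e^{-H}.
\]
We work with formal power series in $t_0,\ldots,t_L$, truncated at total degree $D$. One arithmetic operation on such series costs $(D+1)^{O(L)}$, and $L\le\ell^d$. Setting every $t_j=t$ in $\log\mathcal Z$ gives the required series.

Each $H_e$ has positive degree, so only moments of $z_v$ up to order $D$ enter $\mathcal Z$. These moments follow from $\Phi$ by integration by parts. By solving a Vandermonde system, replace the law of each $z_v$ by signed weights on $\{0,\ldots,D\}$ with the same moments. This leaves $\mathcal Z$ unchanged and turns every expectation into a finite sum.

A monomial of total degree at most $D$ has degree at most $q=\lfloor D/L\rfloor$ in one of $t_1,\ldots,t_L$. It therefore suffices, for each $j\ge1$, to compute the terms of $\log\mathcal Z$ whose degree in $t_j$ is at most $q$.

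Fix $j$. Let $H_{\rm in}$ be the part of $H$ formed by pairs within a cube of $\mathcal P_j$, and call the other pairs \emph{crossing}. The functional $\langle f\rangle=\E[fe^{-H_{\rm in}}]/\E[e^{-H_{\rm in}}]$ factorizes over cubes and does not involve $t_j$. In terms of its joint cumulants,
\[
\log\mathcal Z=\log\E e^{-H_{\rm in}}+\sum_{l\ge1}\frac{(-1)^l}{l!}\sum_{e_1,\ldots,e_l\text{ crossing}}H_{e_1}\cdots H_{e_l}\,\langle z_{e_1};\ldots;z_{e_l}\rangle .
\]
Each crossing pair carries a factor $t_j$, so only $l\le q$ matters. By factorization, a cumulant vanishes unless its pairs connect all the cubes that they touch. A term also vanishes after truncation unless $\sum_im(e_i)\le D$. In that case, since $\rho_1(|u-v|)\le m_0(u,v)+\rho_1(r_0)$, the displacements of the pairs form one of the $B$ sequences in the statement.

A connected sequence can be reordered so that each pair after the first has an endpoint in a cube touched earlier. There are at most $N$ choices for the first endpoint and $2q\ell^d$ choices for each later one. Together with the displacements and the order, these choices determine the sequence. So there are at most $NB\,q!\,(2q\ell^d)^q$ relevant sequences. They can be listed by following this description, with overhead polynomial in $N$, and duplicates are removed by sorting.

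Each cumulant is a combination of products of moments, indexed by at most $q^q$ set partitions. Each moment is a product of normalized sums over single cubes, and each such sum has at most $(D+1)^{\ell^d}$ terms. The term $\log\E e^{-H_{\rm in}}$ is likewise a sum over cubes. Multiplying these counts gives the stated bound.
\end{proof}

\section{Proofs of Theorem~\ref{thm:upper} and Corollary~\ref{cor:cens}}\label{app:upper}

\paragraph{Accuracy.}
By Proposition~\ref{prp:screen}, the choice of $r$ in Algorithm~1 makes the total screening error at most $\eps/2$. It remains to compute each of the $2n$ local log-probabilities to within $\eps/(4n)$. A local set has $N\le(2r+1)^d=e^{O(k)}$ sites. For later use, we evaluate $\log F(h)$ for any $h$ with $\|h\|_\infty\le CR$.

Let $\Pi$ be the projection onto the box. The iteration $y^+=\Pi\{y+(h-Qy)/\kappa_1\}$ is a Euclidean contraction with factor $1-\kappa_1^{-2}$. By \eqref{eq:kkt}, $y^+$ is the \emph{exact} mode for the field
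\[
\tilde h=h+(\kappa_1\mathrm{Id}-Q)(y-y^+).
\]
Start at the point of the box nearest to the origin. After $O(k)$ steps, $\|\tilde h-h\|_1$ is smaller than any prescribed power of $e^{-k}$. Lemma~\ref{lem:real} gives $|\log F(\tilde h)-\log F(h)|\le C(1+R)\|\tilde h-h\|_1$, which can thus be made at most $\eps/(8n)$. We use $\tilde h$ and $y^+$ in \eqref{eq:Z}. By Proposition~\ref{prp:extrap}, some $D=O(k)$ makes the truncation error at most $\eps/(8n)$.

\paragraph{Cost.}
In cases (i) and (ii), put $\gamma=1$. Set
\[
\ell_0=\lceil k^{1/(d+\gamma)}\rceil,\qquad L=\lfloor\min\{\rho_1(\ell_0),\ell_0\}\rfloor,\qquad g=\lceil\ell_0/L\rceil,
\]
after increasing $k$ by a constant if necessary so that $L\ge1$. Then $\ell_0\le\ell\le2\ell_0$ and $L\le\rho_1(\ell)$. Finding neighbors in a sorted list of the sites, inverting the local matrices, and computing the modes cost $(kr)^{O(1)}$ per site. By Proposition~\ref{prp:coef},
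\[
\log T(k)=O\big(\log r+\log B+k^{d/(d+\gamma)}\log k+(k/L)\log k\big).
\]
With $q=\lfloor D/L\rfloor$, the number $B$ satisfies, for every $\lambda>0$,
\[
B\le(q+1)(4r+1)^{dq},\qquad B\le(q+1)\,e^{C\lambda k}\Big(\sum_{v\in\Z^d}e^{-\lambda\rho_1(|v|)}\Big)^{q}.
\]
In case (i), $\log r=O(k)$ and $L\ge c\log k$. The second bound with $\lambda=1$ gives $\log B=O(k)$.

In case (ii), $\log r=o(k)$ and $L/\log k\to\infty$. The series converges for every $\lambda>0$, and $q=o(k)$. Hence $\limsup k^{-1}\log B\le C\lambda$ for every $\lambda$, which means that $\log B=o(k)$.

In case (iii), $r=O(k^{1/\gamma})$ and $L\ge ck^{\gamma/(d+\gamma)}$. The first bound gives $\log B=O(k^{d/(d+\gamma)}\log k)$. This proves the theorem. \qed

\paragraph{Bit operations.}
Consider case (iii) with rational inputs of at most $b$ bits each. The local precision matrices and the modes are then rationals of $(kb)^{O(1)}$ bits. The sum $\sum_{j\le D}G_j$ is a polynomial in the univariate moments and in $1/\log(1-\sigma)$. Its degree is $k^{O(1)}$, and its coefficients and arguments are at most $\exp(k^{O(1)})$ in size. It suffices to round these arguments to $k^{O(1)}$ digits and then use exact rational arithmetic. Each univariate integral can be computed to this relative or absolute precision, as needed, in polynomial time: discard the range where the exponent is below $-k^{O(1)}$, and integrate the Taylor series of the exponential. So Theorem~\ref{thm:upper}(iii) also holds for bit operations, up to a factor polynomial in $b$.

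\begin{proof}[Proof of Corollary~\ref{cor:cens}]
Put $I_v=[z_v,z_v+\tau]$ for $v\in O$. As $\tau\to0$, the quantity $\tau^{-|S\cap O|}P_S$ converges to the censored likelihood $f_S$ of the data in $S$. The bound in Proposition~\ref{prp:screen} does not depend on $\tau$, so it holds with $f_S$ in place of $P_S$.

For a local set $W$, let $Q=(\Sigma_{WW})^{-1}$, and restrict $O$ and $U$ to $W$. Then $f_W$ is an explicit Gaussian factor times $F(h)$, with precision $Q_{UU}\in\M(\rho_1,\kappa_1)$ and field $h=-Q_{UO}z_O$. Since $\|h\|_\infty\le\kappa_1R$, the computation above applies.

The posterior probability of $\{x_u\le s\}$ is the ratio of two values of $f_V/f_{V\setminus\{u\}}$, one with the interval $I_u\cap(-\infty,s]$ and one with $I_u$. Apply Proposition~\ref{prp:screen} with $S=V\setminus\{u\}$ to each. Only a bounded number of local evaluations are needed, each to accuracy of order $\eps$.
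\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

\paragraph{Part (i).}
Fix $a>\max\{\ord(\rho),d\}$. There are arbitrarily large $r$ with $e^{\rho(r)}\le r^a$. For such an $r$, let $\ell=\lfloor r/d\rfloor$ and $\theta=(1-1/\kappa)r^{-a}$. Let $V$ be a disjoint union of cubes of side $\ell$, where $n$ is the least multiple of $\ell^d$ above $24/\theta$. Then $n=O(r^a)$.

Run the algorithm on the identity matrix. Suppose that it reads fewer than half of the $n(\ell^d-1)/2$ pairs that lie within cubes. The unread pairs form a graph of maximum degree at most $\ell^d-1$, so they contain a matching of at least $n/8$ pairs. Give these pairs correlation $\theta$. The new matrix belongs to $\M(\rho,\kappa)$ and produces the same output.

Each matched pair multiplies the orthant probability by $1+(2/\pi)\arcsin\theta\ge e^{\theta/3}$. The two log-probabilities therefore differ by at least $n\theta/24>1$, a contradiction. So the algorithm reads at least $n(\ell^d-1)/4\ge cn^{1+d/a}$ entries.

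\paragraph{Part (ii).}
Let $A$ be the adjacency matrix of a graph on $N=2M$ vertices, with $N$ large. Place the vertices at distinct points of a cube of side $\lceil N^{1/d}\rceil$. Choose $\theta_0=2^{-\lceil CN^{\gamma/d}\rceil}$ so that
\[
N\theta_0\exp\{\rho(d\lceil N^{1/d}\rceil)\}\le\min\{1-1/\kappa,\ 1/8\}.
\]
Then $\Sigma_\theta=\mathrm{Id}+\theta A\in\M(\rho,\kappa)$ for $0\le\theta\le\theta_0$. The probability of $(-\infty,b]^N$ is
\[
P(\theta,b)=(2\pi)^{-N/2}\det(\Sigma_\theta)^{-1/2}\int_{y\le0}\exp\big\{-\tfrac12(y+b\mathbf 1)^\top\Sigma_\theta^{-1}(y+b\mathbf 1)\big\}\diff y .
\]
For complex $|\theta|\le1/(4N)$, we have $\|\Sigma_\theta^{-1}-\mathrm{Id}\|\le1/3$. The formula therefore extends $P$ holomorphically to such $\theta$ and all complex $b$, with
\begin{equation}\label{eq:Pbound}
|P(\theta,b)|\le e^{CN(1+|b|^2)} .
\end{equation}

Let $f(b)$ be the coefficient of $\theta^M$ in $P$. The derivative of an MVN CDF in the covariance $\Sigma_{uv}$ is its mixed derivative in the limits $b_u$ and $b_v$ (Plackett, 1954). Hence
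\[
f(b)=\frac1{M!}\Big(\sum_{\{u,v\}\text{ edge}}\partial_{b_u}\partial_{b_v}\Big)^M\prod_v\Phi(b_v)\,\Big|_{b_v=b},
\]
first for real $b$ and then, by analytic continuation, for complex $b$.

The entire function $\Phi$ has a complex zero $b_*$. Otherwise, since $\Phi(b)+\Phi(-b)=1$, it would omit both $0$ and $1$, contrary to Picard's theorem. At $b_*$, a term survives only if every vertex is differentiated. There are $N$ derivatives in all, so every vertex is differentiated exactly once. With $\phi=\Phi'$,
\begin{equation}\label{eq:pm}
f(b_*)=\phi(b_*)^N\times(\text{number of perfect matchings}).
\end{equation}
We recover $f(b_*)$ from real queries at accuracy $\eps=\theta_0^N$. Each query gives $P(\theta,b)$ to within $3\eps$.

\emph{Interpolation in $\theta$.} Fix $b\in[0,1]$, and interpolate at the nodes $j\theta_0/N$ for $0\le j\le N$. In the variable $\theta/\theta_0$, the absolute values of the coefficients of all the Lagrange basis polynomials sum to at most
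\[
\sum_j\frac{2^NN^N}{j!\,(N-j)!}\le(4e)^N .
\]
By \eqref{eq:Pbound} and Cauchy's estimate, the Taylor remainder of $P$ after degree $N$ is at most $2e^{CN}(4N\theta_0)^{N+1}$ on $[0,\theta_0]$. The coefficient of $\theta^M$ in the interpolant therefore equals $f(b)$ up to an error of at most
\[
(4e)^N\theta_0^{-M}\big\{2e^{CN}(4N\theta_0)^{N+1}+3\eps\big\}\le(CN\theta_0^{1/2})^N=:\eps_1 .
\]
Note that $\eps_1\le\exp(-cN^{1+\gamma/d})$ for large $N$.

\emph{Interpolation in $b$.} Interpolate these values at the nodes $j/D$ for $0\le j\le D$. At $b_*$, the absolute values of the Lagrange basis polynomials sum to at most $\Lambda^D$, where $\Lambda=2e(1+|b_*|)$. By \eqref{eq:Pbound}, $|f|\le e^{CN\log N}$ on the circle of radius $2\Lambda$. The Taylor remainder of $f$ after degree $D$ is thus at most $2e^{CN\log N}\{|b|/(2\Lambda)\}^D$ for $|b|\le\Lambda$. It follows that the interpolant at $b_*$ differs from $f(b_*)$ by at most
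\[
4e^{CN\log N}2^{-D}+\Lambda^D\eps_1 .
\]
Take $D=\lceil C'N\log N\rceil$ with $C'$ large. For large $N$, the error is below $|\phi(b_*)|^N/4$, so \eqref{eq:pm} determines the number of perfect matchings by rounding. The zero $b_*$ is simple, because $\phi$ never vanishes. Newton's method from a fixed starting point therefore supplies the polynomially many digits of $b_*$ that are needed.

The reduction runs in polynomial time and makes $O(N^2\log N)$ queries of polynomial length. Each query has $n=N$, $R=0$, and $k=O(N^{1+\gamma/d})$, so that $k^{d/(d+\gamma)}=O(N)$. An algorithm with the stated running time would count perfect matchings in time $2^{o(N)}$, contradicting \#ETH. \qed

\section*{References}
\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Anand, K., Feng, W., Freifeld, G., Guo, H. and Wang, J. (2023). Approximate counting for spin systems in sub-quadratic time. arXiv:2306.14867.
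\item Baker, B. S. (1994). Approximation algorithms for NP-complete problems on planar graphs. \emph{J. ACM} 41, 153--180.
\item Bakry, D., Gentil, I. and Ledoux, M. (2014). \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer.
\item Barvinok, A. (2016). \emph{Combinatorics and Complexity of Partition Functions}. Springer.
\item Barvinok, A. (2026). Computing Gaussian and exponential integrals in $\R^n$. arXiv:2606.23556.
\item Bolin, D. and Lindgren, F. (2015). Excursion and contour uncertainty regions for latent Gaussian models. \emph{J. R. Stat. Soc. B} 77, 85--106.
\item Botev, Z. I. (2017). The normal law under linear restrictions: simulation and estimation via minimax tilting. \emph{J. R. Stat. Soc. B} 79, 125--148.
\item Cao, J., Genton, M. G., Keyes, D. E. and Turkiyyah, G. M. (2021). Exploiting low-rank covariance structures for computing high-dimensional normal and Student-$t$ probabilities. \emph{Stat. Comput.} 31.
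\item Cao, J. and Katzfuss, M. (2023). Linear-cost Vecchia approximation of multivariate normal probabilities. arXiv:2311.09426.
\item Cao, J. and Katzfuss, M. (2024). Scalable sampling of truncated multivariate normals using sequential nearest-neighbor approximation. arXiv:2406.17307.
\item Chen, X., Chen, Z., Liu, K. and Zhang, X. (2026). Subquadratic counting via perfect marginal sampling. arXiv:2604.02235.
\item Combes, J. M. and Thomas, L. (1973). Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators. \emph{Commun. Math. Phys.} 34, 251--270.
\item Cousins, B. and Vempala, S. (2018). Gaussian cooling and $O^*(n^3)$ algorithms for volume and Gaussian volume. \emph{SIAM J. Comput.} 47, 1237--1273.
\item Curticapean, R. (2018). Block interpolation: a framework for tight exponential-time counting complexity. \emph{Inform. Comput.} 261, 265--280.
\item De Oliveira, V. (2005). Bayesian inference and prediction of Gaussian random fields based on censored data. \emph{J. Comput. Graph. Stat.} 14, 95--115.
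\item Dell, H., Husfeldt, T., Marx, D., Taslaman, N. and Wahl\'en, M. (2014). Exponential time complexity of the permanent and the Tutte polynomial. \emph{ACM Trans. Algorithms} 10.
\item Dobrushin, R. L. and Shlosman, S. B. (1987). Completely analytical interactions: constructive description. \emph{J. Stat. Phys.} 46, 983--1014.
\item Durante, D. (2019). Conjugate Bayes for probit regression via unified skew-normal distributions. \emph{Biometrika} 106, 765--779.
\item Gamarnik, D. and Smedira, D. (2024). Integrating high-dimensional functions deterministically. arXiv:2402.08232.
\item Genz, A. (1992). Numerical computation of multivariate normal probabilities. \emph{J. Comput. Graph. Stat.} 1, 141--149.
\item Goldberg, L. A., Jerrum, M. and McQuillan, C. (2015). Approximating the partition function of planar two-state spin systems. \emph{J. Comput. Syst. Sci.} 81, 330--358.
\item Helffer, B. and Sj\"ostrand, J. (1994). On the correlation for Kac-like models in the convex case. \emph{J. Stat. Phys.} 74, 349--409.
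\item Jaffard, S. (1990). Propri\'et\'es des matrices ``bien localis\'ees'' pr\`es de leur diagonale et quelques applications. \emph{Ann. Inst. H. Poincar\'e C} 7, 461--476.
\item Kuwahara, T., Alhambra, \'A. M. and Anshu, A. (2021). Improved thermal area law and quasilinear time algorithm for quantum Gibbs states. \emph{Phys. Rev. X} 11, 011047.
\item Nascimento, M. and Shaby, B. A. (2022). A Vecchia approximation for high-dimensional Gaussian cumulative distribution functions arising from spatial data. \emph{J. Stat. Comput. Simul.} 92, 1977--1994.
\item Nederlof, J. (2020). Detecting and counting small patterns in planar graphs in subexponential parameterized time. \emph{Proc. 52nd ACM STOC}.
\item Patel, V. and Regts, G. (2017). Deterministic polynomial-time approximation algorithms for partition functions and graph polynomials. \emph{SIAM J. Comput.} 46, 1893--1919.
\item Plackett, R. L. (1954). A reduction formula for normal multivariate integrals. \emph{Biometrika} 41, 351--360.
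\item Ridgway, J. (2016). Computation of Gaussian orthant probabilities in high dimension. \emph{Stat. Comput.} 26, 899--916.
\item Vecchia, A. V. (1988). Estimation and model identification for continuous spatial processes. \emph{J. R. Stat. Soc. B} 50, 297--312.
\item Wendland, H. (2005). \emph{Scattered Data Approximation}. Cambridge University Press.
\end{list}

\end{document}
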